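# Statistical Estimation of a Markov Kernel from an Anonymous Crowd, Before It Mixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long one must watch $N$ independent copies of a $d$-state Markov chain in order to estimate its kernel, when only the number of copies in each state is recorded. For accuracy $\varepsilon$ in the operator infinity norm, the minimax number of steps is, up to logarithmic factors,
$$\frac{d}{\varepsilon^2\pi_\star}+\frac{1}{N\gamma\pi_\star},$$
where $\pi_\star$ is the least stationary probability and $\gamma$ is the spectral gap of the multiplicative reversiblization. At $N=1$ this is the single-trajectory rate of Wolfer and Kontorovich. A crowd leaves the cost of precision unchanged and divides the cost of slow mixing by $N$, although no individual transition is observed. The whole kernel can therefore be learned from a window far shorter than the relaxation time, without reversibility or laziness. The proof combines forward and backward regression with a rigidity property of Markov kernels.

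## 1 Introduction

Wolfer and Kontorovich (2021) showed that estimating a Markov kernel from one trajectory has two costs. About $d/(\varepsilon^2\pi_\star)$ steps are needed to collect enough transitions out of the rarest state. About $1/\pi_\star$ relaxation times are needed before visits to that state can be relied upon. For a metastable chain, the second cost is prohibitive.

The natural remedy is to watch many copies of the chain at once. If the copies can be told apart, one pools their transition counts. Often they cannot: molecules, animals and people in anonymized records are counted but not followed. Estimation from such *aggregate data* goes back to Miller (1952). The guarantees that we know of for it average over many relaxation times, or over independent repetitions of the whole experiment. They leave open whether one anonymous crowd can overcome slow mixing.

**Our contributions.** We determine the minimax sample complexity for every crowd size $N$, up to logarithmic factors. The main result is the upper bound, in which the mixing term is divided by $N$, as it would be if every individual carried a label. It holds in a regime where the empirical covariance of the counts is far from its expectation, and the estimator needs no knowledge of the stationary law or the mixing rate.

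For lazy chains the estimator has a closed form. Once $N$ exceeds $1/\pi_\star$ by a logarithmic factor, it requires no mixing assumption, nor even irreducibility. Finally, we show that in general neither term of the bound can be improved beyond logarithmic factors.

## 2 Definitions and notation

The state space is $[d]$, with $d\ge2$. Distributions are rows and functions are columns. The unknown kernel $M$ has a stationary law $\pi$ with $\pi_\star\doteq\min_x\pi(x)>0$. Its time reversal is $M^\dagger(y,x)\doteq\pi(x)M(x,y)/\pi(y)$. We call $M$ *lazy* if $M(x,x)\ge1/2$ for all $x$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\ell_2(\pi)$, and also use $\|\cdot\|$ for the induced operator norm. The Euclidean norm is $|\cdot|$, with operator norm $\|\cdot\|_{\rm op}$. The loss is measured by $\|A\|_\infty\doteq\max_x\sum_y|A(x,y)|$.

The Dirichlet forms of the multiplicative reversiblizations $M^\dagger M$ and $MM^\dagger$ (Fill, 1991) are
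$$
\begin{aligned}
\mathcal E(g)&\doteq\|g\|^2-\|Mg\|^2=\sum_{x,y}\pi(x)M(x,y)\big(g(y)-Mg(x)\big)^2,\\
\mathcal E^\dagger(f)&\doteq\|f\|^2-\|M^\dagger f\|^2=\sum_{x,y}\pi(x)M(x,y)\big(f(x)-M^\dagger f(y)\big)^2 .
\end{aligned}
$$
Let $\gamma$ be the common spectral gap of these two chains. The pseudo-spectral gap $\gamma_{\sf ps}\doteq\max_k{\rm gap}((M^\dagger)^kM^k)/k$ of Paulin (2015) is at least $\gamma$, and equals $\gamma$ for reversible $M$.

Let $R\in(0,\infty]$ be the least number such that
$$(\max g-\min g)^2\le R\min\{\mathcal E(g),\mathcal E^\dagger(g)\}\qquad\text{for all }g. \tag{2.1}$$
This is the largest commute time of the two reversiblizations. We check in Section 6.6 that
$$\frac1{\pi_\star}\le R\le\frac2{\gamma\pi_\star},\qquad\text{and}\qquad R\le\frac{4(1+\ln d)}{\gamma_{\sf ps}\pi_\star}\ \text{ for lazy }M. \tag{2.2}$$

A *crowd* consists of $N$ individuals $(X^a_t)$, $a\in[N]$, moving independently according to $M$. We observe only the *censuses*
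$$Z_t(x)\doteq\#\{a:X_t^a=x\},\qquad t=0,\dots,m.$$
Thus $Z_tg=\sum_ag(X_t^a)$. The crowd is *stationary* if the $X_0^a$ are independent with law $\pi$. Its start is *$\beta$-warm* if the law of $Z_0$ is at most $\beta$ times the stationary one. Given a failure probability $\delta$, we put
$$L\doteq\ln(2\beta Nm/\delta).$$

## 3 Main results

### 3.1 Upper bounds

**Theorem 3.1 (Sample complexity upper bound for a crowd).** *There is a universal constant $C_0$ with the following property. For $\varepsilon,\delta\in(0,1)$ and $\beta\ge1$, there is an estimator $\widehat M$, using only $Z_0,\dots,Z_m$ and $L$, such that for every kernel $M$, every $N\ge1$ and every $\beta$-warm start, the condition*
$$m\ge C_0L^4\left(\frac d{\varepsilon^2\pi_\star}+\frac RN\right)$$
*implies $\|\widehat M-M\|_\infty<\varepsilon$ with probability at least $1-\delta$.*

By (2.2), the second term is at most $2/(N\gamma\pi_\star)$. For example, let $M$ be reversible with uniform $\pi$ and $\gamma=d^{-10}$. A crowd of size $d^9$ reveals every row in $\tilde O(d^2/\varepsilon^2)$ steps, while the relaxation time is of order $d^{10}$.

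The estimator first selects a rough kernel $K$ and then corrects it. For a window $Z_0,\dots,Z_T$, put $n_i\doteq\sum_{t<T}Z_t(i)$ and
$$\widehat M_K(i,\cdot)\doteq K(i,\cdot)+\frac1{n_i}\sum_{t<T}\Big(Z_t(i)-\frac{n_i}T\Big)(Z_{t+1}-Z_tK), \tag{3.1}$$
omitting the correction if $n_i=0$. Replacing each row by an $\ell_1$-nearest probability vector at most doubles the error. For lazy chains the selection step can be skipped.

**Theorem 3.2 (Lazy chains).** *Let $M$ be lazy, possibly reducible, and let the start be $\beta$-warm. Let $\varepsilon,\delta\in(0,1)$. If*
$$m\ge C_0L^2\frac d{\varepsilon^2\pi_\star}\qquad\text{and}\qquad N\ge C_0L\min\Big\{\frac1{\pi_\star},\frac Rm\Big\},$$
*then (3.1) with $K=I$ and $T=m$ satisfies $\|\widehat M_I-M\|_\infty<\varepsilon$ with probability at least $1-\delta$.*

### 3.2 Lower bound

Let $\mathcal M(d,p,\gamma_0)$ be the class of kernels with $\pi_\star\ge p$ and $\gamma\ge\gamma_0$. Let $m^\star$ be the least $m$ for which some estimator has error below $\varepsilon$ with probability at least $9/10$, for every kernel in this class and every $4N$-warm start.

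**Theorem 3.3 (Sample complexity lower bound for a crowd).** *For $d\ge33$, $p\le1/d$, $\gamma_0\le1/2$, $\varepsilon\le1/20$ and every $N\ge1$,*
$$m^\star\ge c\left(\frac d{\varepsilon^2p}+\frac1{N\gamma_0p}\right),$$
*where $c>0$ is universal. The bound holds already for reversible kernels.*

Theorems 3.1 and 3.3 determine $m^\star$ within a factor $O(\ln^4(N/(\varepsilon\gamma_0p)))$. The first term of the lower bound uses only stationary starts. So does the second when $Np\le1/10$.

**Remark 3.1.** For $N=1$, every start is $1/\pi_\star$-warm. Theorem 3.1 and (2.2) then recover, up to logarithms, the upper bound of Wolfer and Kontorovich for reversible chains and for lazy chains.

**Remark 3.2.** The quantity $R$ is finite exactly when $M^\dagger M$ is irreducible. This includes all ergodic reversible chains and all irreducible chains with positive diagonal. Some ergodic chains have $R=\infty$, and Theorem 3.1 says nothing about them. We also do not claim that the selection of $K$ can be carried out in polynomial time.

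## 4 Overview of techniques

### 4.1 Upper bounds

The censuses satisfy $\mathbb E[Z_{t+1}\mid Z_t]=Z_tM$, which suggests regression. However, slow observables hardly move during a short window. For a stationary two-state chain with flip probability $\lambda$, we have $\mathbb E(Z_t(1)-Z_0(1))^2\le Nt\lambda$, while the variance of $Z_t(1)$ is $N/4$. Regression controls the error only in the norm defined by the observed censuses, and this norm can be far weaker than that of $\ell_2(\pi)$. We get around this in three steps.

First, we regress in both directions of time. If $K$ fits the data forward and its reversal fits them backward, then $K-M$ and its approximate adjoint are both small in the empirical norm. Their product has small spectral radius, and the spectral radius does not depend on the norm. This gives constant accuracy in $\ell_2(\pi)$, however badly the empirical norm is conditioned.

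Second, we use positivity. Two Markov kernels at small constant distance, with suitably comparable Dirichlet forms, must agree much more closely on slowly varying functions (Lemma 6.3). Otherwise, a localized oscillating function would be sent by the two kernels to functions with opposite phases. We call a kernel that agrees with $M$ in this sense an *anchor*.

Third, for an anchor $K$, weighted sums of the residuals $Z_{t+1}-Z_tK$ concentrate essentially as if they were independent over time. The correction (3.1) then attains the optimal rate.

### 4.2 Lower bound

For the first term, we hide one row in a rare state, as Wolfer and Kontorovich do. We arrange the perturbation to have rank two, so that the information in consecutive censuses is bounded uniformly in $N$. For the second term, we use two states that either keep or exchange their occupants. While their counts are tied, the two behaviours look the same.

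## 5 Related work

For a single trajectory, Hao, Orlitsky and Pichapati (2018) treat smooth divergences, and Chan, Ding and Li (2021) relate the infinity-norm problem to multiple cover times. The preprint *Mixing-Agnostic Estimation of Markov Chains* (2026) removes mixing assumptions by using a different loss. We keep the row-wise loss.

Least squares for aggregate data is developed by Miller (1952) and Lee, Judge and Zellner (1970), and van der Plas (1983) proves its asymptotic normality. The closest work is that of Bernstein and Sheldon (2016), who also allow noisy counts. They prove consistency of a moment estimator. Their variance bounds concern the moments, with constants depending on the decay of correlations, and they do not derive a rate for the kernel.

Two consecutive censuses form a *broken sample*. The second-moment bound in Section 6.4 is due to Bai and Hsing (2005); see also Jiao, Wu and Xu (2025). Bi, Schmitzer and Stier (2026) obtain estimation rates uniform in the batch size from independent broken samples. In our problem the batches are strongly dependent. For linear systems, Simchowitz et al. (2018) learn without mixing, at a rate governed by the least excited direction. Here that excitation vanishes with $\gamma$.

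Several tools are borrowed. Joint forward and backward prediction is the idea of Burg's method in signal processing. The spectral radius argument is that of Krein and Lax (see Lax, 1954), combined with a perturbation bound of Kahan (1975). Lemma 6.1 is a discrete-time Feynman–Kac bound, used as in Guillin et al. (2009). Lemma 6.2 is a matrix form of the recursion of Lai and Wei (1982). Identity (6.10) is a forward–backward decomposition in the manner of Lyons and Zheng (1988). A hidden pair of states that stay or switch appears in Han, Jana and Wu (2023). We have not seen Lemma 6.3 elsewhere.

## 6 Proofs

The letter $C$ denotes universal constants, and $C_0$ is chosen last. Under the hypothesis of Theorem 3.1, each of $N,m,d,1/\pi_\star,R$ is at most $e^L$.

An estimate holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-kL}$, where the universal constant $k$ can be made as large as we wish by enlarging the other constants. Union bounds over $e^{O(L)}$ events are thus harmless. A $\beta$-warm start multiplies the probability of any event about the censuses by at most $\beta$. We may therefore **assume stationarity** in Sections 6.1–6.3.

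For a window of length $T$, write $\hat\pi\doteq(NT)^{-1}\sum_{t<T}Z_t$. Let $\mathbb E_t$ denote expectation given the positions of all individuals up to time $t$.

We use the matrix Freedman inequality (Tropp, 2011). For symmetric $q\times q$ martingale differences with $\|Y_t\|_{\rm op}\le b$,
$$\mathbb P\Big(\exists n:\Big\|\sum_{t<n}Y_t\Big\|_{\rm op}\ge u,\ \Big\|\sum_{t<n}\mathbb E_tY_t^2\Big\|_{\rm op}\le\sigma^2\Big)\le2q\exp\Big(-\frac{u^2/2}{\sigma^2+bu/3}\Big).$$
So w.h.p. the partial sums are at most $C(\sigma\sqrt L+bL)$ as long as the variance condition holds. By dilation, the same is true for vectors, with $\sigma^2$ bounding $\sum_t\mathbb E_t|Y_t|^2$.

**Lemma 6.1.** *For one stationary individual and functions $v_t$,*
$$\mathbb E\exp\sum_{t<T}v_t(X_t)\le\exp\sum_{t<T}\Lambda(v_t),\qquad\Lambda(v)\doteq\sup_{\|\psi\|=1}\big\{\langle v,\psi^2\rangle-\tfrac12\mathcal E^\dagger(\psi)\big\}.$$

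**Proof:** The expectation equals $\langle1,(e^{v_0}M)\cdots(e^{v_{T-1}}M)1\rangle$, and
$$\|e^vM\|=\|M^\dagger e^v\|=\sup_{\|\psi\|=1}\frac{\|M^\dagger\psi\|}{\|e^{-v}\psi\|}.$$
The numerator is $(1-\mathcal E^\dagger(\psi))^{1/2}\le e^{-\mathcal E^\dagger(\psi)/2}$. By Jensen's inequality, the denominator is at least $e^{-\langle v,\psi^2\rangle}$. $\square$

We record two consequences. Call $h$ *tame* if $|\langle h,\psi^2\rangle|\le C\sqrt{\mathcal E^\dagger(\psi)}$ whenever $\|\psi\|=1$. Then $\Lambda(sh)\le C^2s^2/2$. For deterministic weights $y_t$ and any set $A$ of individuals, independence gives
$$\mathbb E\exp\Big(\sum_{t<T}y_t\sum_{a\in A}h(X_t^a)\Big)\le\exp\Big(CN\sum_{t<T}y_t^2\Big). \tag{6.1}$$

Next take $h=\mathbf 1_x/\pi(x)-1$. For $\|\psi\|=1$, (2.1) gives $\big||\psi(x)|-1\big|\le\sqrt{R\mathcal E^\dagger(\psi)}$. Hence
$$|\langle h,\psi^2\rangle|=|\psi(x)^2-1|\le2\sqrt{R\mathcal E^\dagger(\psi)}+R\mathcal E^\dagger(\psi),$$
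and $\Lambda(sh)\le4Rs^2$ for $|s|\le1/(4R)$. Chernoff's bound yields
$$\mathbb P\big(|\hat\pi(x)/\pi(x)-1|>\alpha\big)\le2e^{-NT\alpha^2/(16R)},\qquad0<\alpha\le1. \tag{6.2}$$

### 6.1 Proof of Theorem 3.1 (part 1): the true kernel is plausible

Let $T=\lfloor m/2\rfloor$. For sequences indexed by $0\le t<T$, put
$$[u,v]\doteq\frac1{NT}\sum_{t<T}u_tv_t,\qquad\|u\|_T\doteq[u,u]^{1/2}.$$
Write $Z^-f=(Z_tf)_{t<T}$ and $Z^+g=(Z_{t+1}g)_{t<T}$. For an irreducible kernel $K$, define $\pi_K$, $K^\dagger$ and $\mathcal E_K$ as for $M$, using the stationary law of $K$. Its residuals are $\xi^K(g)\doteq Z^+g-Z^-Kg$.

Set $\eta=10^{-3}$ and $\alpha=\eta/(1+2\lceil\log_2d\rceil)$, and let $C_1$ be a large universal constant. We say that $K$ *fits* $(Z_0,\dots,Z_T)$ if, for all $x,f,g$:

- **(F1)** $|\hat\pi(x)/\pi_K(x)-1|\le\alpha$;
- **(F2)** $\frac12\sqrt{\mathcal E_K(g)}\le\|\xi^K(g)\|_T\le2\sqrt{\mathcal E_K(g)}$;
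- **(F3)** $|[Z^-f,\xi^K(g)]|\le\eta\,\|Z^-f\|_T\sqrt{\mathcal E_K(g)}$;
- **(F4)** $|[1,\xi^K(g)]|\le C_1\sqrt{dL/(NT)}\,\sqrt{\mathcal E_K(g)}$.

We call $K$ *plausible* if $K$ fits $(Z_0,\dots,Z_T)$ and $K^\dagger$ fits $(Z_T,\dots,Z_0)$.

**The estimator.** Using $Z_0,\dots,Z_T$ only, choose any plausible $K$, or $K=I$ if there is none. Then apply (3.1) to the window $Z_T,\dots,Z_{2T}$.

We first show that $M$ is plausible w.h.p. The reversed crowd is a stationary crowd with kernel $M^\dagger$ and the same $\pi$ and $R$, so every estimate below has a backward version. Write $\xi=\xi^M$ and $H=d/\pi_\star+R/N$, so that $T\ge C_0L^4H/3$. Since $\alpha\ge1/(CL)$, condition (F1) follows from (6.2).

**Normalizing the noise.** Let $G:[d]\to\mathbb R^{d-1}$ have as its coordinates an $\mathcal E$-orthonormal basis of the functions modulo constants. By (2.1), $|G(y)-G(y')|\le\sqrt R$. Put
$$\zeta_t\doteq N^{-1/2}\sum_a\big(G(X_{t+1}^a)-MG(X_t^a)\big).$$
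If $g=v\cdot G+\text{const}$, then $\mathcal E(g)=|v|^2$ and $\xi_t(g)=\sqrt N\,v\cdot\zeta_t$.

Let $\Gamma(x)$ be the covariance of $G$ under $M(x,\cdot)$, so that $\sum_x\pi(x)\Gamma(x)=I$. Given the past, $\zeta_t$ is a sum of independent centred vectors of norm at most $\sqrt{R/N}$. Its covariance is
$$\Gamma_t=N^{-1}\sum_xZ_t(x)\Gamma(x)\preceq I/\pi_\star .$$
On (F1), the sum $\sum_{t<T}\Gamma_t$ lies between $(1-\alpha)TI$ and $(1+\alpha)TI$.

By Freedman's inequality, there is $b=CL\sqrt H$ such that $|\zeta_t|>b/2$ has conditional probability at most $e^{-kL}$, with $k\ge10$. Let $\zeta_t'$ be $\zeta_t\mathbf 1\{|\zeta_t|\le b/2\}$ minus its conditional mean. Then $|\zeta_t'|\le b$. Since always $|\zeta_t|\le\sqrt{NR}\le e^L$, the conditional covariance of $\zeta'_t$ lies between $\Gamma_t-2e^{-(k-2)L}I$ and $\Gamma_t$, and w.h.p. $\sum_t|\zeta_t-\zeta_t'|\le1$.

**Conditions (F2) and (F4).** Apply Freedman's inequality to $\zeta_t'\zeta_t'^{\top}-\mathbb E_t\zeta_t'\zeta_t'^{\top}$, with variance bound $2b^2T$, and to $\zeta_t'$, with variance bound $2dT$. W.h.p.,
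$$0.9\,TI\preceq\sum_t\zeta_t'\zeta_t'^{\top}\preceq1.1\,TI,\qquad\Big|\sum_t\zeta_t'\Big|\le C\sqrt{dTL}.$$
Passing from $\zeta'$ to $\zeta$ changes the last norm by at most $1$. The same holds for $(\sum_t(v\cdot\zeta'_t)^2)^{1/2}$ when $|v|=1$. This proves (F2) and (F4).

**Condition (F3).** Apply Lemma 6.2 below to $\zeta'$, with
$$z_t=\big(Z_t(x)/\sqrt{N\pi(x)}\big)_x,\qquad V_0=(T/R)I,\qquad\kappa=1/\pi_\star.$$
As $|z_t|^2\le N/\pi_\star$, we may take $D=CdL$. Since $|V_T^{-1/2}z_t|\le1$, passing to $\zeta$ again costs at most $1$. So w.h.p.
$$\Big\|V_T^{-1/2}\sum_tz_t\zeta_t^\top\Big\|_{\rm op}\le CL^2\sqrt H\le\frac\eta{11}\sqrt T .$$
This implies that, for all $f$ and $g$,
$$|[Z^-f,\xi(g)]|\le\frac\eta{11}\Big(\|Z^-f\|_T+\frac{\|f\|}{\sqrt R}\Big)\sqrt{\mathcal E(g)}. \tag{6.3}$$

It remains to remove the term $\|f\|/\sqrt R$. The number $[1,Z^+g]$ is an average of values of $g$, and its modulus is at most $\|Z^+g\|_T$. Hence (2.1) gives
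$$\|g\|/\sqrt R\le\sqrt{\mathcal E(g)}+\|Z^+g\|_T .$$
Now expand $\|\xi(g)\|_T^2=[Z^+g,\xi(g)]-[Z^-Mg,\xi(g)]$. Use (F2), (6.3), $\|Mg\|\le\|g\|$ and $\|Z^-Mg\|_T\le\|Z^+g\|_T+2\sqrt{\mathcal E(g)}$ to obtain
$$\tfrac14\sqrt{\mathcal E(g)}\le2\|Z^+g\|_T+\eta\big(2\|Z^+g\|_T+3\sqrt{\mathcal E(g)}\big).$$
Together with its backward version, this gives
$$\sqrt{\mathcal E(g)}\le9\|Z^+g\|_T,\qquad\sqrt{\mathcal E^\dagger(f)}\le9\|Z^-f\|_T, \tag{6.4}$$
$$\|g\|\le10\sqrt R\,\|Z^+g\|_T,\qquad\|f\|\le10\sqrt R\,\|Z^-f\|_T. \tag{6.5}$$
Substituting (6.5) in (6.3) proves (F3), and likewise backward. Thus w.h.p. $M$ is plausible and (6.4)–(6.5) hold.

**Lemma 6.2 (Self-normalized matrix bound).** *Let the vectors $z_t$ be known at time $t$. Let $\zeta_t\in\mathbb R^q$, $q\le d$, be known at time $t+1$, with $\mathbb E_t\zeta_t=0$, $|\zeta_t|\le b$ and $\mathbb E_t\zeta_t\zeta_t^\top\preceq\kappa I$. For a fixed $V_0\succ0$, put $V_n=V_0+\sum_{t<n}z_tz_t^\top$ and $S_n=\sum_{t<n}z_t\zeta_t^\top$. If always $\ln(\det V_T/\det V_0)\le D$, then w.h.p.*
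$$\|S_T^\top V_T^{-1}S_T\|_{\rm op}\le U\doteq C\big(\kappa(q+D)L+b^2L^2\big).$$

**Proof:** Put $W_t=S_t^\top V_t^{-1}S_t$, $w_t=z_t^\top V_{t+1}^{-1}z_t$ and $e_t=S_t^\top V_t^{-1}z_t$. We have $1-w_t=\det V_t/\det V_{t+1}$ and $z_t^\top V_t^{-1}z_t=w_t/(1-w_t)$. Therefore
$$\sum_tw_t\le D,\qquad(1-w_t)|e_t|^2\le w_t\|W_t\|_{\rm op}.$$
With $Y_t=(1-w_t)(e_t\zeta_t^\top+\zeta_te_t^\top)$, the Sherman–Morrison formula gives
$$A_n\doteq W_n+\sum_{t<n}(1-w_t)e_te_t^\top=\sum_{t<n}w_t\zeta_t\zeta_t^\top+\sum_{t<n}Y_t .$$
The first sum on the right has compensator at most $\kappa D$ and predictable variance at most $b^2\kappa D$. W.h.p. its norm is at most $C(\kappa D+b^2L)$ for all $n\le T$.

Let $\tau$ be the first $n$ with $\|A_n\|_{\rm op}>U$, or $T$ if there is none. For $t<\tau$ we have $\|Y_t\|_{\rm op}\le2b\sqrt U$, and
$$Y_t^2\preceq2(1-w_t)\big(|\zeta_t|^2e_te_t^\top+|e_t|^2\zeta_t\zeta_t^\top\big).$$
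Also $\sum_{t<\tau}(1-w_t)e_te_t^\top\preceq A_{\tau-1}+UI\preceq2UI$. The stopped martingale $\sum Y_t$ thus has predictable variance at most $4\kappa(q+D)U$. By Freedman's inequality, w.h.p.
$$\|A_\tau\|_{\rm op}\le C\Big(\kappa D+b^2L+\sqrt{\kappa(q+D)UL}+bL\sqrt U\Big).$$
This is at most $U$ if the constant in $U$ is large. Then $\tau=T$ and $\|W_T\|_{\rm op}\le U$. $\square$

### 6.2 Proof of Theorem 3.1 (part 2): plausible kernels are anchors

For a kernel $K$, put $\varrho(y)\doteq(\pi K)(y)/\pi(y)$. Call $K$ an *anchor* if, for a fixed large universal constant $C_2$:

- **(A1)** $\sum_{x,y}\pi(x)K(x,y)\big(f(x)-M^\dagger f(y)\big)^2\le C_2\,\mathcal E^\dagger(f)$ for all $f$;
- **(A2)** $\varrho\le2$ and $\|\varrho-1\|^2\le C_2\,dL/(NT)$.

We work on the event of part 1 and show, deterministically, that every plausible $K$ is an anchor. Put $\Delta=K-M$ and $\Delta'=K^\dagger-M^\dagger$.

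**Closeness in the empirical norm.** We have $Z^-\Delta g=\xi(g)-\xi^K(g)$. Condition (F3) for both kernels, with $f=\Delta g$, gives
$$\|Z^-\Delta g\|_T\le\eta\big(\sqrt{\mathcal E(g)}+\sqrt{\mathcal E_K(g)}\big).$$
By (F2) and the triangle inequality, it follows that $\mathcal E_K\le25\,\mathcal E$. Likewise $\mathcal E_{K^\dagger}\le25\,\mathcal E^\dagger$. Using (6.4),
$$
\begin{aligned}
\|Z^-\Delta g\|_T&\le6\eta\sqrt{\mathcal E(g)}\le54\eta\|Z^+g\|_T,\\
\|Z^+\Delta'f\|_T&\le6\eta\sqrt{\mathcal E^\dagger(f)}\le54\eta\|Z^-f\|_T .
\end{aligned}\tag{6.6}
$$
One more use of (6.4) gives
$$\mathcal E(\Delta'f)\le\mathcal E^\dagger(f). \tag{6.7}$$

**Closeness in $\ell_2(\pi)$.** By (6.5), $g\mapsto\|Z^+g\|_T$ is a norm. So (6.6) shows that $\Delta'\Delta$ has spectral radius at most $(54\eta)^2<0.003$.

Let $K^*(y,x)=\pi(x)K(x,y)/\pi(y)$ be the adjoint of $K$ in $\ell_2(\pi)$. By (F1) for both kernels, the ratio of any two values of $\pi_K/\pi$ is at most $1+5\alpha$. Hence $\|K\|\le1.01$, and entrywise
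$$|K^\dagger-K^*|\le5\alpha K^*,\qquad K^*\le2K^\dagger. \tag{6.8}$$
It follows that $\|\Delta'-\Delta^*\|\le6\alpha$, and that $\Delta'\Delta=\Delta^*\Delta+P$ with $\|P\|\le13\alpha$.

Choose a complex orthonormal basis of $\ell_2(\pi)$ in which $\Delta'\Delta$ is upper triangular. Its diagonal has norm at most $0.003$. Its strictly upper triangular part equals that of $P-P^*$. Repeated halving of the index set splits this part into $\lceil\log_2d\rceil$ matrices, each made of blocks of $P-P^*$ on disjoint rows and columns. Each has norm at most $2\|P\|$. Therefore
$$\|\Delta\|^2\le0.003+13\alpha(1+2\lceil\log_2d\rceil)=0.016,$$
and in particular $\|\Delta'\|\le1/2$.

**Condition (A1).** By (6.8), the left side of (A1) is at most
$$2\sum_y\pi(y)\operatorname{Var}_{K^\dagger(y,\cdot)}f+2\|\Delta'f\|^2 .$$
The sum of variances is at most $2\mathcal E_{K^\dagger}(f)\le50\,\mathcal E^\dagger(f)$. Lemma 6.3 below with $B=K^\dagger$, together with (6.7), gives $\|\Delta'f\|^2\le C\mathcal E^\dagger(f)$. This proves (A1).

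**Condition (A2).** Summing the second inequality of (6.8) along a row gives $\varrho\le2$. Put $r=\hat\pi/\pi$ and $\omega=\sqrt{dL/(NT)}$. By (F4) for both kernels,
$$\Big|\sum_{x,y}\pi(x)\Delta(x,y)r(x)g(y)\Big|=|[1,Z^-\Delta g]|\le C\omega\|g\| .$$
Replacing $r(x)$ by $M^\dagger r(y)$ turns the sum into $\langle(\varrho-1)M^\dagger r,g\rangle$. By Cauchy–Schwarz, (A1) and $\varrho\le2$, this changes it by at most $C\sqrt{\mathcal E^\dagger(r)}\,\|g\|$. Since $M^\dagger r\ge1/2$,
$$\|\varrho-1\|\le C\big(\omega+\sqrt{\mathcal E^\dagger(r)}\big). \tag{6.9}$$
Finally,
$$\mathcal E^\dagger(r)=\hat\pi(r-MM^\dagger r)=[1,Z^-r-Z^+M^\dagger r]+[1,\xi(M^\dagger r)]. \tag{6.10}$$
A conditional mean minimizes the squared error, so $\mathcal E(M^\dagger r)\le\mathcal E^\dagger(r)$. Condition (F4), backward and forward, then bounds (6.10) by $2C_1\omega\sqrt{\mathcal E^\dagger(r)}$. Hence $\sqrt{\mathcal E^\dagger(r)}\le2C_1\omega$, and (6.9) proves (A2).

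**Lemma 6.3 (Rigidity of Markov kernels).** *Let $B$ be a stochastic matrix with $\|B-M^\dagger\|\le1/2$. For any $f$, the function $h=Bf-M^\dagger f$ satisfies*
$$\|h\|^2\le C\Big(\mathcal E^\dagger(f)+\sum_y\pi(y)\operatorname{Var}_{B(y,\cdot)}f+\mathcal E(h)\Big).$$

**Proof:** Put $v(y)=\operatorname{Var}_{M^\dagger(y,\cdot)}f$ and $v'(y)=\operatorname{Var}_{B(y,\cdot)}f$. Let $\chi(t)=(1-2|t-3|)_+$, which is supported on $[2.5,3.5]$. For real $s\ne0$, define
$$\chi_s=\chi(sh),\qquad F=(M\chi_s)\,e^{\mathrm isf},\qquad J=\chi_s\,e^{-\mathrm isM^\dagger f}.$$
Both $F$ and $J$ have norm at most $\|\chi_s\|$.

Using $\cos t\ge1-t^2/2$ and $0\le M\chi_s\le1$,
$$
\begin{aligned}
\operatorname{Re}\sum_y\pi(y)J(y)M^\dagger F(y)&=\sum_{x,y}\pi(x)M(x,y)\,\chi_s(y)\,M\chi_s(x)\cos\big(s(f(x)-M^\dagger f(y))\big)\\
&\ge\|\chi_s\|^2-\mathcal E(\chi_s)-\tfrac12s^2\langle\chi_s,v\rangle .
\end{aligned}
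$$
With $B$ acting on $F$ instead, write the angle as $s(f(x)-Bf(y))+sh(y)$. For $u\in[2.5,3.5]$ we have $\cos(t+u)\le2t^2$, because the cosine is nonpositive when $|t|\le0.9$. Therefore
$$\operatorname{Re}\sum_y\pi(y)J(y)BF(y)\le2s^2\langle\chi_s,v'\rangle .$$
By hypothesis, the two left sides differ by at most $\frac12\|\chi_s\|^2$. Thus
$$\tfrac12\|\chi_s\|^2\le\mathcal E(\chi_s)+2s^2\langle\chi_s,v+v'\rangle. \tag{6.11}$$

We integrate over $s\in\mathbb R$ against $|s|^{-3}ds$. By scaling, for a universal $c>0$,
$$\int\chi(st)^2\frac{ds}{|s|^3}=ct^2,\qquad\int\chi(st)\frac{ds}{|s|}\le\ln1.4 .$$
Since $\chi$ is $2$-Lipschitz and vanishes outside $[2.5,3.5]$,
$$\int\big(\chi(st)-\chi(st')\big)^2\frac{ds}{|s|^3}\le8\ln(1.4)\,(t-t')^2 .$$
Now $\mathcal E(g)=\frac12\sum_{x,y,y'}\pi(x)M(x,y)M(x,y')(g(y)-g(y'))^2$. So the first term on the right of (6.11) integrates to at most $C\mathcal E(h)$. The second integrates to at most $C\langle1,v+v'\rangle$, and $\langle 1,v\rangle=\mathcal E^\dagger(f)$. The left side integrates to $c\|h\|^2/2$. $\square$

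### 6.3 Proof of Theorem 3.1 (part 3) and of Theorem 3.2: correcting an anchor

We first consider a stationary window $Z_0,\dots,Z_T$ and a *fixed* anchor $K$.

**A good event.** Label the individuals by distinct vectors of $\mathbb F_2^\ell$, with $2^\ell<2N$. For $(w,c)\in\mathbb F_2^\ell\times\mathbb F_2$, consider the set $A=\{a:w\cdot a=c\}$. This gives a list of at most $4N$ sets, including $[N]$. For any $a\ne a'$, exactly a quarter of them contain $a$ but not $a'$. Put
$$Y_t^A(i)\doteq\sum_{a\in A}\big(\mathbf 1\{X_t^a=i\}-\pi(i)\big).$$
Bernstein's inequality gives $|Y_t^A(i)|\le C(\sqrt{LN\pi(i)}+L)$ w.h.p. Also $|Y_t^A(i)|\le Z_t(i)+N\pi(i)$. Together these give $Y_t^A(i)^2\le CL(Z_t(i)+N\pi(i))$. In view of (6.2), the following event $\mathcal G$ holds w.h.p.: for all $i$ and all listed $A$,
$$\tfrac12NT\pi(i)\le n_i\le2NT\pi(i),\qquad\sum_{t<T}Y_t^A(i)^2\le v_i\doteq CLNT\pi(i).$$
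This event does not depend on $K$.

**Splitting the drift.** Fix $i$ and $g\in\{-1,1\}^d$. Write $(M-K)g=h_1+h_2$, where
$$h_1=M(\varrho g)-Kg,\qquad h_2=M((1-\varrho)g).$$
By (A2), $\|h_2\|^2\le CdL/(NT)$.

The function $h_1$ is tame. Indeed, $\sum_x\pi(x)(M(x,y)\varrho(y)-K(x,y))=0$ for each $y$, so
$$\langle h_1,\psi^2\rangle=\sum_{x,y}\pi(x)\big(M(x,y)\varrho(y)-K(x,y)\big)g(y)\big(\psi(x)^2-(M^\dagger\psi(y))^2\big).$$
Factor the difference of squares and apply Cauchy–Schwarz to the $M$ and $K$ terms separately. By (A1) and $\varrho\le2$, the result is at most $C\|\psi\|\sqrt{\mathcal E^\dagger(\psi)}$ in absolute value.

**Bounding the error.** Write $Y_t=Y_t^{[N]}(i)$, and let $\bar Y$ be its time average. Then $Z_t(i)-n_i/T=Y_t-\bar Y$, and $|\bar Y|\le\sqrt{v_i/T}$ on $\mathcal G$. From (3.1),
$$n_i(\widehat M_K-M)g(i)=\sum_t(Y_t-\bar Y)\xi_t(g)+\sum_{j=1}^2\Big(\sum_t(Y_t-\bar Y)Z_th_j-n_ih_j(i)\Big).$$
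We claim that on $\mathcal G$ each of the three terms has modulus at most $C\sqrt{v_iNdL}$, outside an event of probability $e^{-kdL}$, with $k$ as large as we wish.

*The martingale term.* Hoeffding's lemma gives $\mathbb E_te^{s\xi_t(g)}\le e^{Ns^2/2}$. Hence $\exp(s\sum Y_t\xi_t(g)-\frac12Ns^2\sum Y_t^2)$ is a supermartingale, and Chernoff's bound controls $\sum_tY_t\xi_t(g)$ on $\mathcal G$. The same argument with unit weights gives $|\sum_t\xi_t(g)|\le C\sqrt{NTdL}$, which handles $\bar Y$.

*The term $j=1$.* Separating pairs of equal individuals from pairs of distinct ones shows that this term equals
$$4\operatorname*{average}_A\ \sum_tY_t^A(i)\sum_{a\notin A}h_1(X_t^a)\;-\;(\pi(i)+\bar Y)\sum_tZ_th_1 .$$
For each $A$, condition on the trajectories in $A$. The weights $Y_t^A(i)$ are then fixed, and the other individuals are still independent and stationary. Whenever $\sum_tY_t^A(i)^2\le v_i$, inequality (6.1) gives the claimed bound. For the last sum, use (6.1) with constant weights, and $\pi(i)\le\sqrt{v_i/T}$.

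*The term $j=2$.* On $\mathcal G$,
$$\sum_t(Z_th_2)^2\le N\sum_tZ_t(h_2^2)\le2N^2T\|h_2\|^2\le CNdL,$$
so Cauchy–Schwarz bounds the sum over $t$. Also $n_i|h_2(i)|\le2NT\sqrt{\pi(i)}\,\|h_2\|\le C\sqrt{v_iNdL}$. This proves the claim.

Take a union bound over $i$ and $g$, and divide by $n_i$. Let $\mathcal B_K$ be the event that $\mathcal G$ holds and that, for some $i$,
$$\|\widehat M_K(i,\cdot)-M(i,\cdot)\|_1>CL\sqrt{\frac d{T\pi(i)}}.$$
We have shown that
$$\mathbb P(\mathcal B_K)\le e^{-5dL}\qquad\text{for every fixed anchor }K. \tag{6.12}$$

**Conclusion of Theorem 3.1.** Apply this to the window $Z_T,\dots,Z_{2T}$. The chosen $K$ depends on the first window, and the two windows may be strongly dependent. However, given $Z_0,\dots,Z_T$, exchangeability makes $(X_T^a)_a$ uniform among the configurations with census $Z_T$. The conditional law of the future therefore depends only on $Z_T$, which takes at most $(N+1)^d\le e^{dL}$ values. Hence
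$$\mathbb P(K\text{ is an anchor and }\mathcal B_K\text{ occurs})\le\sum_z\ \sup_{K'\text{ anchor}}\mathbb P(Z_T=z,\ \mathcal B_{K'})\le e^{-4dL}.$$
By parts 1 and 2, $K$ is an anchor w.h.p., and $\mathcal G$ holds w.h.p. So with probability at least $1-e^{-L}\ge1-\delta/\beta$, the error is at most $CL\sqrt{d/(T\pi_\star)}<\varepsilon$. $\square$

**Conclusion of Theorem 3.2.** For lazy $M$, the identity is an anchor: $\varrho=1$, and (A1) holds with constant $2$ because $I\le2M$ entrywise. The proof of (6.12) does not involve $R$. It remains to check the bounds on $n_i$ in $\mathcal G$. If $Nm\ge C_0LR$, they follow from (6.2). If $N\pi_\star\ge C_0L$, the binomial Chernoff bound puts every $Z_t(i)$ within a factor $2$ of $N\pi(i)$ w.h.p. Now apply (6.12) with $T=m$. $\square$

### 6.4 Proof of Theorem 3.3 (part 1): $d/(\varepsilon^2p)$

Let $\pi(1)=p$, and spread the remaining mass evenly. Choose $k=\lfloor(d-1)/2\rfloor\ge16$ disjoint pairs among the states $2,\dots,d$. For $\tau\in\{-1,1\}^k$, let $\sigma$ take the values $\tau_j,-\tau_j$ on the $j$th pair and vanish elsewhere. With $u=\mathbf 1_{\{1\}}-p$ and $\theta=10\varepsilon\le1/2$, define
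$$M_\tau(x,y)=\pi(y)\big(1+\theta u(x)\sigma(y)+\theta\sigma(x)u(y)\big).$$
The functions $1,u,\sigma$ are orthogonal in $\ell_2(\pi)$. So $M_\tau$ is a reversible kernel with stationary law $\pi$. Its nonzero eigenvalues are $1$ and $\pm\lambda$, where $\lambda^2=\theta^2\|u\|^2\|\sigma\|^2\le\theta^2p\le1/4$. In particular, $M_\tau\in\mathcal M(d,p,\gamma_0)$.

The Varshamov–Gilbert lemma (Tsybakov, 2009) provides at least $2^{k/8}$ sign vectors at mutual Hamming distance at least $k/8$. The first rows of the corresponding kernels are at mutual $\ell_1$ distance at least
$$\frac{\theta(1-p)^2k}{2(d-1)}>2\varepsilon .$$

Let $P_\tau$ be the law of the stationary censuses, and let $P_0$ be the law of $m+1$ independent censuses with the same marginal. By the Markov property and Jensen's inequality,
$$D_{\rm KL}(P_\tau\|P_0)=m\,I(Z_0;Z_1)\le m\ln\sum_{z,z'}\frac{\mathbb P(Z_0=z,Z_1=z')^2}{\mathbb P(Z_0=z)\,\mathbb P(Z_1=z')}.$$
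The sum is the squared Hilbert–Schmidt norm of the transition operator of $(Z_t)$. That operator is $M_\tau^{\otimes N}$ restricted to symmetric functions. It is self-adjoint, with nonzero eigenvalues $\lambda^j(-\lambda)^l$ for $j+l\le N$. So the sum is at most $(1-\lambda^2)^{-2}$, and $D_{\rm KL}(P_\tau\|P_0)\le4m\theta^2p$ for every $N$.

By Fano's inequality, success with probability $9/10$ requires
$$4m\theta^2p+\ln2\ge0.9\,(k/8)\ln2 .$$
As $k\ge16$, this gives $m\ge cd/(\varepsilon^2p)$. $\square$

### 6.5 Proof of Theorem 3.3 (part 2): $1/(N\gamma_0p)$

Let $\pi(1)=\pi(2)=p$, and spread the remaining mass evenly. Let $\Pi$ have all rows equal to $\pi$, and let $S$ be the permutation matrix exchanging states $1$ and $2$. The kernels
$$M_0=(1-\gamma_0)I+\gamma_0\Pi,\qquad M_1=(1-\gamma_0)S+\gamma_0\Pi$$
are reversible, have $\gamma=1-(1-\gamma_0)^2\ge\gamma_0$, and satisfy $\|M_0-M_1\|_\infty\ge1$.

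To define the start, draw a stationary census conditioned on $W=Z(1)+Z(2)$ being even, and then split $W$ equally between states $1$ and $2$. The conditioning event has probability $\frac12(1+(1-4p)^N)\ge\frac12$. Under the stationary law, an equal split has conditional probability at least $1/(W+1)$. So this start is $4N$-warm, and $\mathbb EW\le4Np$.

Under either kernel, each individual is refreshed from $\pi$ with probability $\gamma_0$ at each step. Couple the two crowds through the same initial positions, refresh times and destinations. Their censuses agree unless an individual starting in $\{1,2\}$ is refreshed, or some refresh lands in $\{1,2\}$. This has probability at most
$$m\gamma_0(\mathbb EW+2Np)\le6mN\gamma_0p .$$
If $m\le1/(12N\gamma_0p)$, the two laws are within total variation $1/2$. Every estimator then fails with probability at least $1/4$ under one of them. Together with part 1, this proves the theorem.

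When $Np\le1/10$, a stationary start has $W=0$ with probability at least $0.8$. The same coupling then bounds the total variation by $0.7$, and the failure probability is at least $0.15$. $\square$

### 6.6 Proof of (2.2)

Testing (2.1) on the indicator of a lightest state gives $R\ge1/\pi_\star$. The first upper bound follows from $(\max g-\min g)^2\le2\operatorname{Var}_\pi(g)/\pi_\star$ and the definition of $\gamma$.

Now let $M$ be lazy, and put $Q(x,y)=\pi(x)M(x,y)$. Both $\mathcal E(g)$ and $\mathcal E^\dagger(g)$ are at least $\frac12\sum_{x,y}Q(x,y)(g(x)-g(y))^2$. Order the states by the value of $g$. Let $a_j$ be the successive gaps, and let $S_j$ consist of the first $j$ states. Both forms are then at least $\sum_ja_j^2\,Q(S_j,S_j^c)$.

For any set $S$ and any $k\ge1$,
$$\|\mathbf 1_S\|^2-\|M^k\mathbf 1_S\|^2\le\mathbb E_\pi\big(\mathbf 1_S(X_k)-\mathbf 1_S(X_0)\big)^2\le2k\,Q(S,S^c).$$
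Hence $2Q(S,S^c)\ge\gamma_{\sf ps}\,\pi(S)\pi(S^c)$. By Cauchy–Schwarz,
$$R\le\max_{\text{orderings}}\ \frac2{\gamma_{\sf ps}}\sum_{j<d}\Big(\frac1{\pi(S_j)}+\frac1{\pi(S_j^c)}\Big)\le\frac{4(1+\ln d)}{\gamma_{\sf ps}\pi_\star}.\qquad\square$$
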